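# Memory and the Computational Hardness of Average-Cost Static Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static distributionally robust Markov decision processes under the average-cost criterion, with an ambiguity set of $K\ge2$ communicating kernels. Policies are Markovian in the state and in a memory register with $m$ values. For $m<K$, the optimal value can be approximated within $1-m/K$ in polynomial time, and no algorithm achieves a smaller error, whatever its running time. For $m=K$, approximation within a constant is NP-hard. For $m>K$, a single policy is optimal under all kernels simultaneously, and the optimal value is computable in polynomial time. The case $m=1$, $K=2$ answers a question of Li: with two kernels, the optimal average cost of Markovian policies is uncomputable, and the best possible approximation error is $1/2$.

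## 1 Introduction

Consider a robust Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, a cost $c:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_1$, and a set $\mathcal P$ of transition kernels. The available actions may depend on the state. The average cost of a policy $\pi$ under a kernel $P$ is
$$
J^\pi_P=\limsup_{T\to\infty}\frac1T\,\mathbb E^{\pi,P}\Big[\sum_{t=1}^T c(S_t,A_t)\Big].
$$
In the static formulation [10, 17], nature fixes one kernel for the entire process and does not disclose it.

Let $\Pi_m$ be the class of policies that keep a register $R_t\in\{1,\dots,m\}$, with $R_1=1$, and draw
$$
A_t\sim\pi_t(\cdot\mid S_t,R_t),\qquad R_{t+1}\sim u_t(\cdot\mid S_t,R_t,A_t,S_{t+1}).
$$
We call $(\pi_t,u_t)$ the *table* at time $t$. Tables may depend on $t$ arbitrarily, so $\Pi_1$ is the class of randomized Markovian policies. Our problem is
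$$
J_m^*=\inf_{\pi\in\Pi_m}\ \sup_{P\in\mathcal P}J^\pi_P. \tag{1.1}
$$
Unless stated otherwise, $\mathcal P=\{P_1,\dots,P_K\}$ with $K\ge2$, and the data are rational. An algorithm *approximates (1.1) within $\theta$* if it always returns a rational $v$ with $J_m^*\le v\le J_m^*+\theta$.

Throughout, every kernel is *communicating*: any state can be reached from any other through transitions of positive probability. For such a kernel the optimality equation
$$
g(P)+h(s)=\min_a\Big\{c(s,a)+\sum_{s'}P(s'\mid s,a)h(s')\Big\},\qquad s\in\mathcal S, \tag{1.2}
$$
has a solution. The number $g(P)$ is the least average cost of any history-dependent policy under $P$, and it is computed by a linear program [12, Chapters 8–9]. Write $g_k=g(P_k)$ and $\bar g=\max_k g_k$. Then $J_m^*\ge\bar g$.

Li [10] showed that finite-horizon optimization over Markovian policies is NP-hard with only two kernels, and asked whether similar results hold for the average cost. Restarting his set partition instance after its last stage does not settle this. A policy can alternate between a subset and its complement, which balances the two kernels whether or not a partition exists. Li also motivates the Markovian class by the large memory that history-dependent policies may need. This raises a second question: how much memory does it take to remove the hardness?

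Related lower bounds include NP-hardness for multi-model MDPs [14], for reachability with two kernels [13], and for approximating discounted problems with finitely many kernels [8]. Time-dependent Markovian policies give $\exists\mathbb R$-hard finite-horizon problems [1]. For discounted problems with polyhedral ambiguity and history-dependent policies, the exact threshold problem is undecidable, although the value can be approximated to any accuracy [15]. For the average criterion, Wang and Si [16] show that history-dependent learning policies are robustly optimal under weak communication.

This manuscript answers both questions. For fixed $K\ge2$ and $m\ge1$, we prove the following.

| Register size | Complexity of (1.1) | Theorems |
|---|---|---|
| $m<K$ | Error $1-m/K$ is achievable in polynomial time. Any smaller error is **uncomputable**. | 2.2, 3.4 |
| $m=K$ | Any error below $1/(64K^2)$ is **NP-hard**. | 2.5 |
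| $m>K$ | $J_m^*=\bar g$ is attained, and is computable in **polynomial time**. | 3.3 |

For Li's two kernels, the problem is therefore uncomputable without memory, NP-hard with one bit, and polynomial with a three-valued register. The attainment result extends to arbitrary ambiguity sets, including infinite non-rectangular ones. It needs one register value for each nominally optimal policy, and one more.

Two classical ideas enter the proofs. The first is the gap theorem for probabilistic automata [2, 11], which yields uncomputability for unobservable MDPs. Here the state is observed and every kernel is communicating, so the controller can react to the automaton and can undo any mistake. Our reduction has to make both abilities useless. The second is Cover's use of a clock and long improbable runs to learn with finite memory [3, 4]. Koplowitz [9] showed that $K+1$ memory states are necessary and sufficient to identify one of $K$ coins in this way. Lemma 3.2 adapts that mechanism to controlled chains and arbitrary sets of kernels.

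**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|P-Q\|$ for the largest entrywise difference between two kernels. For a transition $e=(s,a,s')$, we write $P(e)=P(s'\mid s,a)$. Distributions are row vectors. A policy is *non-randomized* if all its tables are deterministic.

## 2 Computational Hardness

Both lower bounds control the cost summed over the kernels. Randomization does not help with this sum.

**Lemma 2.1.** *Suppose that for infinitely many $T$, every non-randomized $\pi\in\Pi_m$ satisfies*
$$
\frac1{KT}\sum_{k=1}^K\mathbb E^{\pi,P_k}\Big[\sum_{t=1}^Tc(S_t,A_t)\Big]\ge v.
$$
*Then $J_m^*\ge v$.*

*Proof.* Given $\pi\in\Pi_m$, sample in advance, independently, an outcome for every entry of its first $T$ tables. Each entry is consulted at most once, so the law of the process is unchanged. This represents $\pi$ as a mixture of non-randomized policies, with weights that do not depend on the kernel. Hence $\pi$ satisfies the same inequality. The upper limit of its left-hand side is at most $\max_kJ^\pi_{P_k}$. ∎

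We first consider registers with fewer values than there are kernels.

**Theorem 2.2 (Uncomputability for $m<K$).** *Fix $1\le m<K$ and $0<\varepsilon<1-m/K$. For instances with $K$ communicating kernels, it is undecidable to distinguish*
$$
J_m^*\le\varepsilon\qquad\text{from}\qquad J_m^*\ge1-\frac mK .
$$
*Consequently, no algorithm approximates (1.1) within any $\theta<1-m/K$.*

*Proof.* A probabilistic automaton consists of a finite set $Q$, an initial state $q_0$, an accepting set $F\subseteq Q$, a finite alphabet $\Sigma$, and rational stochastic matrices $M_\sigma$, $\sigma\in\Sigma$. Let $\mu_w$ be the law of its state after the word $w$. We use the following result [11], which builds on [2]. For every fixed $\xi\in(0,1/2)$, it is undecidable which of the following holds, given that one does:

- (Y) $\mu_w(F)>1-\xi$ for some word $w$;
- (N) $\mu_w(F)\le\xi$ for every word $w$.

Take $\xi<\min\{\varepsilon/2,1/K\}$, and delete the states of $Q$ that are unreachable from $q_0$. Add a state $\bot$, fixed by every letter of $\Sigma$, and put $\bar Q=Q\cup\{\bot\}$. Add a letter *idle*, which fixes every state, and a letter *reset*, which sends all of $\bar Q$ to $q_0$. Denote the enlarged alphabet by $\bar\Sigma$.

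*Construction.* A *ticket* is a triple $(k,q,\sigma)\in[K]\times\bar Q\times\bar\Sigma$. We call $k$ its owner and $\sigma$ its letter. A *gate* is a set of $m+1$ tickets whose owners are distinct and whose letters are not all equal. List the gates as $G_2,\dots,G_n$, and put $G_1=\emptyset$.

The process runs in rounds with phases $0,1,\dots,n+D$, where $D$ is chosen so that $(n+1)/(n+1+D)\le\varepsilon/2$. The phase is part of the state and advances cyclically.

- In phase $0$, the states are the elements of $\bar Q$. The actions are the letters of $\bar\Sigma$ and an action *quit*.
- In phase $i\in[n]$, the states are the tickets, except that the tickets in $G_i$ are merged into one state. This gate state has action set $[K]$. The other states have a single action.
- In the last $D$ phases, the states are the elements of $\bar Q$. They have a single action and are carried unchanged to the next phase $0$.

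The initial state is $\bot$ in phase $0$. The cost is $0$ at the states of $F$ in the last $D$ phases, and $1$ everywhere else.

Let $[\tau]_i$ be the state of phase $i$ that contains the ticket $\tau$. Each state contains at most one ticket with owner $k$. Call a state of phase $i\in[n]$ *foreign to $k$* if it contains none. Each of these phases has such a state. The kernel $P_k$ is defined as follows.

- From $q$ in phase $0$, the letter $\sigma$ *issues* the ticket $(k,q,\sigma)$ and leads to its state in phase $1$. The action *quit* leads to a uniformly random foreign state of phase $1$.
- Let $\tau=(k,q,\sigma)$. At $[\tau]_i$, the ticket *passes* if the state is not a gate or if the action is $k$. The next state is then $[\tau]_{i+1}$ when $i<n$, and is drawn from $M_\sigma(q,\cdot)$ when $i=n$.
- At a foreign state, or when the ticket does not pass, the next state is a uniformly random foreign state when $i<n$, and $\bot$ when $i=n$.

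Each $P_k$ is communicating. Indeed, every trajectory returns to phase $0$. By playing $k$ at all gates, one can apply *reset* followed by any word, and so reach any $q\in Q$. The action *quit* gives access to $\bot$ and to all foreign states. Every ticket with owner $k$ can then be issued and carried through all phases.

*Case (Y).* In successive rounds, play *reset*, then the letters of $w$, and then *idle* forever, regardless of the state. In any round, each gate contains at most $m$ tickets with the current letter. Number them by distinct register values.

On entering a gate, set the register to the number of the ticket being carried. This is a valid update, because the ticket is determined by the previous state and action. At the gate, play the owner of the ticket named by the register. Every issued ticket then passes, under every kernel. The average cost is at most $\varepsilon/2+\xi\le\varepsilon$.

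*Case (N).* Fix a non-randomized $\pi\in\Pi_m$. Let $O_r$ be the set of tickets that, with positive probability under their owner's kernel, are issued in round $r$ and pass all $n$ phases.

The set $O_r$ contains no gate. Otherwise, one table would prescribe $m+1$ different actions at one state, with only $m$ register values. It follows that
$$
\text{if the tickets in $O_r$ have more than $m$ owners, they all have the same letter.} \tag{2.1}
$$
To see this, suppose that two letters occur. Since there are at least two owners, some two tickets differ in both owner and letter. Adding tickets of $m-1$ further owners gives a gate contained in $O_r$.

Let $\nu_k^r$ be the law of the state at the end of round $r$ under $P_k$, restricted to $Q$. Call $k$ *live* after round $r$ if $\nu_k^r\ne0$. We claim that
$$
\text{if more than $m$ kernels are live after round $r$, some $w\in\Sigma^*$ has $\nu_k^r\le\mu_w$ for all $k$.} \tag{2.2}
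$$
No kernel is live for $r=0$. Suppose that more than $m$ are live after round $r\ge1$. Each of them owns a ticket in $O_r$, so (2.1) gives a common letter $\sigma$.

If $\sigma$ is *reset*, then (2.2) holds with the empty word. Otherwise $\nu_k^r\le\nu_k^{r-1}M_\sigma$ for every $k$. In particular, more than $m$ kernels were live after round $r-1$. By induction, $\nu_k^{r-1}\le\mu_w$ for a common $w$. Then (2.2) holds with $w\sigma$, or with $w$ if $\sigma$ is *idle*.

By (2.2), $\sum_k\nu_k^r(F)\le\max\{m,K\xi\}=m$ for every $r$. Thus at every time the expected costs under the $K$ kernels sum to at least $K-m$. Lemma 2.1 gives $J_m^*\ge1-m/K$.

For the last assertion of the theorem, choose $\varepsilon<1-m/K-\theta$. ∎

**Remark 2.3.** The policy in case (Y) is non-randomized, so the theorem also holds for non-randomized policies. Moreover, the robust cost of an eventually periodic policy with rational tables can be computed from $K$ finite Markov chains. Hence no algorithm always finds such a policy that is $\theta$-optimal, for any $\theta<1-m/K$.

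When $m=K$, the register can hold the name of the true kernel. The difficulty is to learn that name with no spare value. We measure what has been learned by a determinant.

**Lemma 2.4.** *Let $X,M_0,\dots,M_K$ be $K\times K$ stochastic matrices, and let $x_k$ be row $k$ of $X$.*

1. *$\operatorname{tr}X\le K-1+\det X$.*
2. *Suppose that every row of every $M_k-M_0$ has $\ell_1$-norm at most $\delta$. Then the matrix $X'$ with rows $x_kM_k$ satisfies $|\det X'|\le|\det X|\,|\det M_0|+K\delta$.*
3. *If two rows of $X$ both dominate $\lambda u$ for a probability vector $u$ and some $\lambda\ge0$, then $|\det X|\le1-\lambda^2$. If a row of $X$ has two entries equal to $1/2$, then $|\det X|\le1/2$.*

*Proof.* Let $Z$ be a random matrix whose rows are independent unit vectors, with $\mathbb EZ=X$. By multilinearity, $\det X=\mathbb E\det Z$, and $\det Z\in\{-1,0,1\}$.

Let $B=K-\operatorname{tr}Z$. Then $\det Z=1$ if $B=0$, and $\det Z=0$ if $B=1$. Hence $\det Z\ge1-B$ always, and taking expectations proves (1).

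For (2), pass from $XM_0$ to $X'$ one row at a time. A determinant is bounded in absolute value by the product of the $\ell_1$-norms of its rows, so each replacement changes it by at most $\delta$.

For (3), write each of the two rows as a mixture that gives weight $\lambda$ to $u$. In the multilinear expansion, the term of weight $\lambda^2$ has two equal rows and vanishes. For the second assertion, condition on the other rows of $Z$. At most one of the two equally likely choices then makes $Z$ a permutation matrix. ∎

**Theorem 2.5 (NP-hardness for $m=K$).** *Fix $K\ge2$. It is NP-hard to approximate $J_K^*$ within any $\theta<1/(64K^2)$. This holds even when the $K$ communicating kernels have the same support and every trajectory returns to $s_1$ at fixed intervals.*

*Proof.* We are given a nonempty family $E$ of subsets of $[n]$, each of size two or three, which we call edges. The question is whether some coloring $\chi:[n]\to[K]$ leaves no edge monochromatic. This is NP-complete, by set splitting for $K=2$ and by graph coloring for $K\ge3$ [6]. Put
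$$
q=\frac1{2|E|},\qquad C=256K^3,\qquad N=\Big(\frac{4K^2C}{q^6}\Big)^2,\qquad p_k=\frac12\Big(1+\frac{kC}N\Big),\qquad \alpha=\frac1{8K}.
$$
Then $1/2\le p_k\le2/3$ for $0\le k\le K$. We define kernels $P_0,\dots,P_K$. The kernel $P_0$ is used only in the analysis.

*Construction.* A round starts at $s_1$, passes through $N$ blocks, and ends with a guess. The position within the round is part of the state. At $s_1$, two actions lead respectively to the states *main* and *side* of the first block. Each block has the following layers.

- Layer $0$ has the states *main* and *side*. From *main*, the next state is a uniformly random edge. From *side*, it is the state *on* with probability $p_k$ under $P_k$, and a uniformly random edge otherwise.
- Layer $1$ has the states $e\in E$ and *on*. At $e$, the controller chooses $u\in e$ and moves to $\langle u\rangle$. The state *on* leads to $\langle1\rangle$.
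- For $v\in[n]$, layer $v+1$ has the states $\langle v\rangle,\dots,\langle n\rangle$ and *off*. Its state $\langle v\rangle$ is the *checkpoint* of $v$. There the action *stay* leads to $\langle v+1\rangle$, and the action *leave* leads to *off*. Every other state moves to the state of the same name.

After layer $n+1$, the names $\langle n+1\rangle$ and *off* mean *side* and *main* of the next block. After block $N$ there is a final pair *side*, *main*, and both lead to a state *guess*.

At *guess*, the controller chooses $j\in[K]$. Under $P_k$, it enters a bad path with probability $1/2-\alpha\mathbf 1\{j=k\}$, and a good path otherwise. Both paths are deterministic, have $D=N(n+2)+3$ states, and lead back to $s_1$. The cost is $1$ on the bad path and $0$ elsewhere.

The kernels have the same support. After unreachable states are deleted, they are communicating, and the instance has polynomial size. A round has $2D$ steps. Its expected cost per step under $P_k$ is
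$$
\frac14-\frac\alpha2\,\mathbb P_k(\text{the guess is }k). \tag{2.3}
$$

*Colorable instances.* Let $\chi$ be a proper coloring. We describe a round that moves the register from $1$ to a chosen value $j$ with probability $\rho_k=p_k^N$ under $P_k$, and otherwise preserves it.

At $s_1$, register value $1$ goes to *side*, and all other values go to *main*. At an edge $e$, register value $i$ chooses some $u\in e$ with $\chi(u)\ne i$. On the transition out of *on*, the register is set to $\chi(1)$. At the checkpoint of $v$, register value $\chi(v)$ plays *stay* and is replaced by $\chi(v+1)$, where $\chi(n+1)=1$. All other values play *leave*. On the transition from the final *side* to *guess*, the register is set to $j$. There are no other updates.

A trajectory that visits an edge leaves at its checkpoint and keeps its original register value. Hence the register ends with a new value exactly when it starts at $1$ and *on* is reached $N$ times, as required.

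For $j=K,K-1,\dots,2$ in turn, run $\lceil8K/\rho_j\rceil$ such rounds. Afterwards, keep the register fixed and always guess its value. Bernoulli's inequality gives $\rho_j/\rho_{j-1}\ge C/2$. Under $P_k$, the register is wrong only if it moves to some $j>k$, or if $k\ge2$ and it fails to move to $k$. This has probability at most
$$
\sum_{j>k}\frac{16K\rho_k}{\rho_j}+e^{-8K}\le\frac{32K^2}{C}+\frac1{8K}=\frac1{4K}.
$$
By (2.3),
$$
J_K^*\le\frac14-\frac\alpha2\Big(1-\frac1{4K}\Big). \tag{2.4}
$$

*Non-colorable instances.* Fix a non-randomized policy and one round. Let $M_k(i,j)$ be the probability under $P_k$ that register value $i$ at $s_1$ becomes $j$ at *guess*. We claim that
$$
M_0=M_1=\dots=M_K\qquad\text{or}\qquad|\det M_0|\le1-q^6. \tag{2.5}
$$

Call a pair (state, register value) a *node*. *Population $i$* is the process run under $P_0$ from $(s_1,i)$ to *guess*. Let $U_i$ be the set of nodes that it visits with positive probability.

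Suppose that the sets $U_i$ are pairwise disjoint. Then each contains exactly one of the $K$ nodes at *guess*. Since all kernels have the same support, all $M_k$ equal the same permutation matrix.

Otherwise, let $t$ be the first position in the round at which two populations share a node. We show by induction over the blocks that, at positions before $t$, every node of $U_i$ has probability at least $q^2$ in population $i$, and at least $q$ if its state is *side*. This holds up to the entrance of the first block, since the motion there is deterministic. All layers considered below precede $t$.

Every population reaches every edge of a block with probability at least $q$. The $K$ populations use disjoint sets of register values there, so each uses exactly one. Thus every edge node of $U_i$ has probability at least $q$. By induction, every node of $U_i$ at *on* has probability at least $q/2\ge q^2$. The motion from layer $1$ to the next entrance is deterministic, so these lower bounds pass to all descendants. It remains to show that each node of $U_i$ at the next *side* descends from an edge node of $U_i$.

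Let $u(i,e)\in e$ be the vertex chosen by population $i$ at the edge $e$. Some vertex $v^*$ is chosen by every population, each at some edge. Otherwise we could color every vertex by a population that never chooses it. No edge $e$ would be monochromatic of color $i$, because it contains $u(i,e)$.

At the checkpoint of $v^*$, every population therefore has a node descending from one of its edge nodes. By disjointness, this is its only node there. A trajectory that goes from *on* to the next *side* visits every checkpoint, including this one. Its final node thus descends from an edge node, which completes the induction. The last step to *guess* is deterministic.

All positive transition probabilities of $P_0$ are at least $q$. So the node shared at position $t$ has probability at least $q^3$ in two populations. By the Markov property, the corresponding rows of $M_0$ both dominate $q^3u$, where $u$ is the law of the register at *guess* starting from that node. Lemma 2.4(3) proves (2.5).

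Between $s_1$ and *guess*, the kernel matters only through $N$ independent coins of bias $p_k$, which may be drawn in advance. Each has relative entropy at most $(KC/N)^2$ with respect to a fair coin. By Pinsker's inequality, the rows of $M_k-M_0$ have $\ell_1$-norm at most
$$
\frac{2KC}{\sqrt N}=\frac{q^6}{2K}. \tag{2.6}
$$

At each visit to $s_1$ or *guess*, let $X$ be the matrix whose row $k$ is the law of the register under $P_k$. We show that $|\det X|\le1/2$ at all these times. Initially the rows are equal, so $\det X=0$.

Consider a passage from $s_1$ to *guess*. If all $M_k$ coincide, then $|\det X|$ does not increase. Otherwise, (2.5), (2.6) and Lemma 2.4(2) bound its new value by $(1-q^6)/2+q^6/2=1/2$.

Consider a passage from *guess* to $s_1$, with register transition matrices $M_k'$. If, for every starting register value, the good and bad paths produce the same final value, then all $M_k'$ coincide. Otherwise $M_0'$ has a row with two entries $1/2$, so $|\det M_0'|\le1/2$. The rows of $M_k'-M_0'$ have $\ell_1$-norm at most $2\alpha$. Hence the new value is at most $1/4+2K\alpha=1/2$.

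Finally, let $W$ be the zero-one stochastic matrix that maps register values to guesses in a given round. By Lemma 2.4(1),
$$
\sum_{k=1}^K\mathbb P_k(\text{the guess is }k)=\operatorname{tr}(XW)\le K-1+|\det X|\le K-\frac12 .
$$
Lemma 2.1 and (2.3) give
$$
J_K^*\ge\frac14-\frac\alpha2\Big(1-\frac1{2K}\Big).
$$
This exceeds the bound (2.4) by $\alpha/(8K)=1/(64K^2)$. ∎

## 3 Matching Upper Bounds

A *program* is a finite sequence of tables. Its *cost* under $P$ is its expected cost per step, maximized over the starting state and register value.

**Lemma 3.1.** *Suppose that a sequence of programs with $m$ register values has costs $v_\ell(P)$, and that $\limsup_\ell v_\ell(P)\le v(P)$ for every $P\in\mathcal P$. Then some $\pi\in\Pi_m$ satisfies $J^\pi_P\le v(P)$ for every $P\in\mathcal P$.*

*Proof.* Let $T_\ell$ be the length of program $\ell$. For $\ell=1,2,\dots$, run program $\ell$ exactly $\ell T_{\ell+1}$ times. While program $\ell+1$ is in use, the unfinished run accounts for at most a fraction $1/\ell$ of the elapsed time. The cost per step of the finished runs is at most a weighted average of the numbers $v_\ell(P)$, in which the weight of any fixed index tends to zero. ∎

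The next lemma sorts kernels into $\kappa$ classes with one spare register value. As in [4, 9], the clock does all the counting.

**Lemma 3.2 (Sorting).** *Let $0<\varepsilon<1$, and let $\mathcal Q$ be any set of communicating kernels whose positive entries are at least $\varepsilon$. For every labeling $j:\mathcal Q\to[\kappa]$, there is a program with $\kappa+1$ register values that has the following property. Under every $P\in\mathcal Q$ and from every start, with probability at least $1-\varepsilon$, the final register equals $j(Q)$ for some $Q\in\mathcal Q$ with $\|Q-P\|\le\varepsilon$.*

*Proof.* Under $Q\in\mathcal Q$ and uniformly random actions, the state process is irreducible. Let $f_Q(e)$ be the stationary frequency of the transition $e$. Every available state-action pair has stationary frequency at least some $\varphi>0$ that depends only on $\varepsilon$, $|\mathcal S|$ and $|\mathcal A|$. Define
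$$
D(Q,P)=\sum_{e:\,Q(e)>0}f_Q(e)\log\frac{Q(e)}{P(e)}\in[0,\infty],\qquad \eta=\varphi\varepsilon^2 .
$$
Pinsker's inequality, applied row by row, gives $D(Q,P)\ge2\varphi\|Q-P\|^2$. Hence
$$
\|Q-P\|>\varepsilon\quad\Longrightarrow\quad D(Q,P)\ge2\eta. \tag{3.1}
$$
If $P,Q\in\mathcal Q$ have the same support, then $D(Q,P)\le\|Q-P\|/\varepsilon$. There are finitely many supports. We can therefore choose a finite $\mathcal Q_0\subseteq\mathcal Q$ such that every $P\in\mathcal Q$ has some $Q\in\mathcal Q_0$ with $D(Q,P)\le\eta/2$.

Fix $Q\in\mathcal Q_0$. A *script* assigns to each $t\ge1$ and each state $s$ an action $a_t(s)$ and a successor $y_t(s)$. Following it from $s$ produces transitions $e_1^s,e_2^s,\dots$. Draw all pairs independently, with $a_t(s)$ uniform and $y_t(s)\sim Q(\cdot\mid s,a_t(s))$. By the ergodic theorem, almost surely all scripted transitions lie in the support of $Q$, and each of the $|\mathcal S|$ sequences has limiting frequencies $f_Q$. Fix one script with these properties.

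A *trial for $Q$* takes $n+1$ steps. In the first, register value $1$ is changed to the spare value $\kappa+1$. In the remaining $n$ steps, the spare value plays the scripted action. If the scripted transition $e$ occurs, the register survives with probability $\varepsilon/Q(e)$. In all other cases it returns to $1$ for the rest of the trial. If it survives all $n$ steps, the trial *succeeds*, and the last update sets it to $j(Q)$. The other register values play arbitrary actions and are not changed.

If the script starts at $s$, the success probability under $P$ is
$$
\varepsilon^n\prod_{t=1}^n\frac{P(e_t^s)}{Q(e_t^s)} .
$$
Each factor is zero or lies in $[\varepsilon,1/\varepsilon]$. So for large $n$, uniformly in $s$ and $P\in\mathcal Q$, this probability lies between
$$
\varepsilon^ne^{-n(D(Q,P)+\eta/4)}\quad\text{and}\quad\varepsilon^ne^{-n(D(Q,P)-\eta/4)}.
$$
In particular, it is zero when $D(Q,P)=\infty$.

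Run $\lceil\varepsilon^{-n}e^{n\eta}\rceil$ trials, starting from register value $1$. The bounds above hold conditionally on the past. If $D(Q,P)\le\eta/2$, the probability that all trials fail is at most $\exp(-e^{n\eta/4})$. If $D(Q,P)\ge2\eta$, the probability that some trial succeeds is at most $2e^{-3n\eta/4}$.

The program first sets the register to $1$. It then runs these trials for every $Q\in\mathcal Q_0$ with $j(Q)\ne1$. Take $n$ so large that both error bounds are at most $\varepsilon/|\mathcal Q_0|$. With probability at least $1-\varepsilon$, neither kind of error occurs for any $Q$.

On this event, if a trial for $Q$ succeeds, then $\|Q-P\|\le\varepsilon$ by (3.1), and the final register is $j(Q)$. If no trial succeeds, the final register is $1$. In that case any $Q\in\mathcal Q_0$ with $D(Q,P)\le\eta/2$ has $j(Q)=1$, and $\|Q-P\|\le\varepsilon$ by (3.1). ∎

Call a stationary non-randomized policy *greedy for $P$* if it attains the minimum in (1.2) at every state, for some solution $h$.

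**Theorem 3.3 (Exact optimality with one spare value).** *Let $\mathcal P$ be any set of communicating kernels, finite or infinite. Suppose that $d_1,\dots,d_\kappa$ include a greedy policy for every $P\in\mathcal P$. Then some $\pi\in\Pi_{\kappa+1}$ satisfies*
$$
J^\pi_P=g(P)\qquad\text{for all }P\in\mathcal P .
$$
*One can always take $\kappa\le\min\{|\mathcal P|,|\mathcal A|^{|\mathcal S|}\}$. In particular, for $K$ kernels and $m>K$, the value $J_m^*=\bar g$ is attained and is computed by $K$ linear programs.*

*Proof.* Label each kernel by the index of a greedy policy. For $\ell\ge2$, apply Lemma 3.2 with $\varepsilon=1/\ell$ to the kernels of $\mathcal P$ whose positive entries are at least $1/\ell$. Program $\ell$ runs this sorting program. It then keeps the register $R$ fixed and plays $d_R$ for $\ell$ times as long.

Fix $P\in\mathcal P$ with smallest positive entry $p$, and let $\ell\ge2/p$. With probability at least $1-1/\ell$, the policy $d_R$ is greedy for some $Q$ with $\|Q-P\|\le1/\ell$. Let $h$ be the corresponding solution of (1.2) for $Q$, and put $z=\max h-h\ge0$.

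If $P(s'\mid s,a)>0$, then $Q(s'\mid s,a)\ge p/2$. Since $c\le1$ and $g(Q)\ge0$, equation (1.2) gives
$$
z(s')\le\frac2p\,\big(z(s)+1\big).
$$
Every state is reachable under $P$, in fewer than $|\mathcal S|$ steps, from a maximizer of $h$. Thus
$$
\max h-\min h\le H:=|\mathcal S|(2/p)^{|\mathcal S|}.
$$

Put $\delta=|\mathcal S|H/\ell$. The quantity $c(s,a)+\sum_{s'}P(s'\mid s,a)h(s')-h(s)$ is at least $g(Q)-\delta$ for every action, and at most $g(Q)+\delta$ for $a=d_R(s)$. Summing the first bound along trajectories gives $g(P)\ge g(Q)-\delta$. Summing the second shows that $n$ steps of $d_R$ have expected total cost at most $n(g(P)+2\delta)+H$ under $P$.

Hence program $\ell$ costs at most $g(P)+2\delta+(H+2)/\ell$, which tends to $g(P)$. Lemma 3.1 completes the proof. ∎

For $2\le m<K$, Theorem 3.3 can serve $m-1$ kernels at a time, which gives error $1-(m-1)/K$. To match Theorem 2.2, we also put the spare value to use once sorting is over.

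**Theorem 3.4 (Optimal approximation for $m<K$).** *Let $1\le m<K$. Some $\pi\in\Pi_m$ satisfies*
$$
J^\pi_{P_k}\le g_k+1-\frac mK\qquad\text{for all }k\in[K].
$$
*Hence the number $\bar g+1-m/K$, which is computable in polynomial time, approximates (1.1) within $1-m/K$.*

*Proof.* By Lemma 3.1, it suffices to construct programs that meet these bounds up to an arbitrarily small error. We omit such errors from the bounds below. Programs can be given a common length by repetition.

Let $d_j$ be a greedy policy for $P_j$, mixed at every state with a small probability of a uniformly random action. It induces an irreducible chain under every $P_k$. Its average cost $y_{kj}$ under $P_k$ is therefore independent of the starting state. By (1.2), $y_{kk}$ can be made arbitrarily close to $g_k$.

For $m=1$, play $d_1,\dots,d_K$ for equal long stretches. The cost under $P_k$ is at most $(y_{kk}+K-1)/K\le y_{kk}+1-1/K$. From now on, let $m\ge2$.

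*Two kernels and two register values.* For $i\ne j$, we construct a program with two register values, named $i$ and $j$. Its cost under $P_i$ is at most
$$
y_{ii}+\min\{y_{ii},\,1-y_{ij}\}, \tag{3.2}
$$
and symmetrically under $P_j$. Its cost under any $P_k$ is at most $\max\{y_{ki},y_{kj}\}$. The program is a randomized two-state test, in the spirit of [5, 7].

A *signal* is a pair $(d,\psi)$ with $d\in\{d_i,d_j\}$ and $\psi\in\{c,1-c\}$. Its *rate* under a kernel is the long-run average of $\psi$ when $d$ is played.

- The signal for $j$ is whichever of $(d_i,c)$ and $(d_j,1-c)$ has the smaller rate under $P_i$.
- The signal for $i$ is whichever of $(d_j,c)$ and $(d_i,1-c)$ has the smaller rate under $P_j$.

A *stretch for $j$* plays the policy of the signal for $j$ for $n$ steps. At each step, it overwrites the register with $j$ with probability $\psi(S_t,A_t)/n$. Stretches for $i$ are defined in the same way. By the ergodic theorem, the probability of at least one overwrite tends to $1-e^{-\text{rate}}$ as $n\to\infty$, uniformly in the starting state.

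The program performs a stretch for $j$ followed by a stretch for $i$, and repeats this pair $L$ times. It then keeps $R$ fixed and plays $d_R$ for a much longer time. The bound under a general $P_k$ is immediate, and so is (3.2) if $y_{ij}\le y_{ii}$.

Suppose that $y_{ij}>y_{ii}$, and work under $P_i$. The signal for $j$ has rate $b=\min\{y_{ii},1-y_{ij}\}$. The signal for $i$ has rate $a\in\{y_{ij},1-y_{ii}\}$, so $a\ge y_{ij}-y_{ii}>0$. As $n\to\infty$, a pair of stretches changes $x=\mathbb P(R=j)$ by the contraction
$$
x\mapsto e^{-a}\big(1-e^{-b}(1-x)\big).
$$
By convexity of the exponential, its fixed point satisfies
$$
x^*=\frac{e^b-1}{e^{a+b}-1}\le\frac b{a+b}.
$$
Choose $L$ large, then $n$ large, and then the final stretch long. The cost approaches $y_{ii}+(y_{ij}-y_{ii})x^*\le y_{ii}+b$, which is (3.2).

*Three kernels and two register values.* Given three kernels, run the programs of their three pairs for equal times. Let $i$ be one of them, and name the others $j$ and $l$ so that $y_{ij}\ge y_{il}$. Under $P_i$, the programs of the pairs $\{i,j\}$, $\{i,l\}$ and $\{j,l\}$ cost at most
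$$
y_{ii}+1-y_{ij},\qquad 2y_{ii},\qquad y_{ij},
$$
respectively. The average of these bounds is $y_{ii}+1/3$.

*The general case.* Select $m+1$ kernels. Give three of them the label $1$, and give the other $m-2$ the distinct labels $2,\dots,m-1$. Apply Lemma 3.2 with $\kappa=m-1$, and with $\varepsilon$ smaller than every positive entry and every distance between two kernels. Under each selected kernel, the register receives the correct label with probability arbitrarily close to one.

Sorting is followed by a much longer stage. Register values $1$ and $m$ repeat the three-kernel program. Each other value stays fixed and plays the policy $d_k$ of its kernel. The cost under $P_k$ exceeds $y_{kk}$ by at most $1/3$ for the three kernels with label $1$, by $0$ for the other selected kernels, and by at most $1$ for the $K-m-1$ remaining kernels.

Run this program for each of the $K$ cyclic shifts of the kernel indices, for equal times. Every kernel takes every role once, so its cost is at most
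$$
y_{kk}+\frac{3\cdot\frac13+(K-m-1)}K=y_{kk}+1-\frac mK . \qquad ∎
$$

## 4 Concluding Remarks

The lower bound in case (N) of Theorem 2.2 holds at every stage, and the expected costs in case (Y) are eventually periodic. The same undecidable gap therefore holds for the limiting optimal cost per stage of finite-horizon problems, and for the normalized discounted cost as the discount factor tends to one.

The register size in Theorem 3.3 cannot be reduced, even with unlimited computation. In the non-colorable instances of Theorem 2.5, we have $\bar g=1/4-\alpha/2<J_K^*$.

The policies of Section 3 learn from exponentially rare events, and our guarantees for them are asymptotic. How much more memory is needed to learn in polynomial time is left open. For $m=K$, we have not determined the best approximation constant, nor whether the value can be computed to arbitrary accuracy.
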